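# Stubborn Agents in Small-World Networks: The Fastest Convergence and the Limits of High-Degree Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents repeatedly average the opinions of their neighbors, a few stubborn agents eventually determine all opinions. We ask how fast this can happen with a fixed number $M$ of fully stubborn agents in a two-dimensional small-world graph. The graph has $n$ agents and edge set $\mathcal E$, and each agent draws a fixed number of shortcuts with probabilities proportional to distance to the power $-\alpha$. Ghaderi and Srikant bounded the convergence time by $O(n\log^2 n)$ for $\alpha<2$. We show that for every $0\le\alpha<4$, with high probability, the best placement has convergence time

$$(1+o(1))\,\frac{2|\mathcal E|}{M\min\{1,\,2-\alpha/2\}}\cdot\frac{\ln\ln n}{\ln n},$$

and that for $\alpha\ge4$ no placement achieves $o(n)$. Selecting the agents of highest degree is optimal up to a constant factor for $\alpha\le2$. For $2<\alpha<4$ it is slower than the optimum by a factor $(\ln n)^{(\alpha-2)^2/4+o(1)}$. If instead the numbers of shortcuts follow a power law with finite mean, and $2<\alpha<4$, this selection is again optimal up to a constant factor, in probability. The convergence time is then of order $n/d_{\max}^{\alpha(4-\alpha)/4}$, where $d_{\max}$ is the maximum degree.

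## I. Introduction

People revise their views by listening to their friends, and a few individuals who never revise theirs can end up deciding what everybody thinks. Someone who can recruit only a handful of such individuals faces a natural question: who should be recruited, and how quickly will the others follow?

Ghaderi and Srikant [1] study this process as the best-response dynamics of a game on a graph. For Kleinberg's small-world graph [2] with exponent $\alpha<2$ and a fixed number of fully stubborn agents, their results place the convergence time between $\Omega(n/\log n)$ and $O(n\log^2n)$. They close with two problems. One is to tighten their bounds for fully stubborn agents. The other is to justify a heuristic, motivated by power-law networks, that agents of high degree are the right ones to recruit. We address both problems for small-world graphs.

### A. Related Work

The convergence time is the inverse of the smallest eigenvalue of a normalized grounded Laplacian. For the unnormalized eigenvalue, Pirani and Sundaram [3] give bounds that are tight when the network is well connected compared with the number of edges at the stubborn agents. Reference [4] observes that, with one stubborn agent and bounded degrees, this eigenvalue is $O(1/n)$. Selecting agents to maximize it is NP-hard in general [5], and selection by degree is examined in [6] through spectral bounds and simulations. These works do not determine the optimum in Kleinberg's model.

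Another line of research concerns random walks on graphs with long edges. Kleinberg's graph is an expander for $\alpha<2$ [7], and the mixing time of a close variant has a phase transition at $\alpha=2$ [8]. In planar long-range percolation, where edges are independent, Berger [9] proved transience for $2<\alpha<4$ and recurrence for $\alpha\ge4$. Spectral gap and heat kernel estimates for long-range percolation appear in [10]–[12]. The threshold at $\alpha=4$ and the multiscale reasoning in our Lemmas 3 and 4 have their origin in that literature. Its estimates concern the whole graph or a typical vertex. The placement problem depends on the most exceptional vertices, which are our subject here.

### B. Contributions

Our first set of results concerns the best placement of a fixed number of fully stubborn agents. Theorem 1 gives its convergence time, including the leading constant, for every $0\le\alpha<4$. The lower bound in [1] allows a time of about $2|\mathcal E|/(Md_{\max})$. This value is attained for $\alpha\le2$, and the optimum is larger by the factor $4/(\alpha(4-\alpha))$ for $2<\alpha<4$. In the latter range, polynomially many agents have a higher degree than the optimal ones. Theorem 2 shows that sublinear convergence time is impossible for $\alpha\ge4$.

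Our second set of results concerns the high-degree heuristic. In the small-world model of [1], it loses a bounded factor for $\alpha\le2$ and an unbounded factor for $2<\alpha<4$, whose exponent we determine (Theorem 3). With power-law numbers of shortcuts of finite mean, which is the kind of setting for which it was proposed, it loses only a bounded factor for $2<\alpha<4$ (Theorem 4).

### C. Organization

Section II describes the model. Section III treats the best placement, and Section IV treats placement by degree. Section V contains concluding remarks. Short deductions are given in the text and the remaining proofs are in the appendices.

### D. Basic notations

We write $\Delta=\ln n/\ln\ln n$. The positive constants $c,C$ may change from line to line and may depend on fixed parameters, but not on $n$. The relation $x\asymp y$ means $cy\le x\le Cy$. An event holds *with high probability* (whp) if its probability tends to one.

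For a set $B$, $u_B$ is the uniform distribution on $B$ and $f_B$ is the mean of $f$ over $B$. For the set of all agents we write $u$ and $\bar f$. The unit mass at $v$ is $\delta_v$, and $\sigma(f)=\sum_i\sigma(i)f(i)$.

## II. Model and Definitions

The agents are the points of $\mathcal V=\{1,\dots,L\}^2$, with $n=L^2$ and $\ell_1$ distance $|i-j|$. Agents at distance one are joined by a grid edge. Each agent $i$ also draws $q\ge1$ *shortcuts*. All draws are independent, and each ends at $j\ne i$ with probability

$$p_{ij}=\frac{|i-j|^{-\alpha}}{Z_i},\qquad Z_i=\sum_{k\neq i}|i-k|^{-\alpha}\asymp\begin{cases}L^{2-\alpha},&\alpha<2,\\ \ln n,&\alpha=2,\\ 1,&\alpha>2.\end{cases}\tag{1}$$

In particular, $\sum_ip_{ij}\asymp1$. Ignoring directions and merging repeated edges gives the graph $\mathcal G(\mathcal V,\mathcal E)$, with degrees $d_i$ and $|\mathcal E|\asymp n$. Let $N_v$ be the number of agents that draw $v$. Then $N_v\le d_v\le N_v+q+4$.

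The agents of a set $S$ are fully stubborn and keep their initial opinions. At each step, every other agent adopts the average opinion of its neighbors. Let $\lambda_S$ be the largest eigenvalue of the update matrix restricted to $\mathcal V\setminus S$. As in [1], the *convergence time* is $T(S)=1/(1-\lambda_S)$. The Rayleigh principle gives

$$T(S)=\max_{f\ne0,\ f|_S=0}\frac{\sum_id_if(i)^2}{\mathcal D(f)},\qquad \mathcal D(f)=\sum_{\{i,j\}\in\mathcal E}(f(i)-f(j))^2 .\tag{2}$$

Thus $T(S)\le T(\{v\})$ for $v\in S$.

The parameters $\alpha$, $q$ and $M$ are fixed as $n\to\infty$. Agents are selected after the graph has been drawn. We write $T^*=\min_{|S|=M}T(S)$, and $S_{\deg}$ for a set of $M$ agents of highest degree, with ties broken arbitrarily. For $\alpha<4$, put

$$b=\max\{1,\alpha/2\},\qquad \kappa=b(2-b).$$

So $\kappa=1$ for $\alpha\le2$, and $\kappa=\alpha(4-\alpha)/4<1$ for $2<\alpha<4$.

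## III. Best Placement of Stubborn Agents

### A. Convergence time

**Theorem 1.** *Let $0\le\alpha<4$. With high probability,*

$$T^*=(1+o(1))\frac{2|\mathcal E|}{(2-b)M\Delta}=(1+o(1))\frac{2|\mathcal E|}{\kappa M d_{\max}},\tag{3}$$

*and every agent in an optimal placement has degree $(\kappa+o(1))d_{\max}$. If $2<\alpha<4$, then for each such agent there are $n^{(\alpha-2)^2/4+o(1)}$ agents of higher degree.*

The next two subsections derive the theorem from five lemmas.

### B. Lower bound

Suppose each $v\in S$ is given a function $f_v:\mathcal V\to[0,1]$ with $f_v(v)=1$, and let $U$ be the union of their supports. Taking $f=1-\max_vf_v$ in (2) gives

$$T(S)\ge\frac{\sum_{i\notin U}d_i}{\sum_{v\in S}\mathcal D(f_v)}.\tag{4}$$

The indicator of $v$ has energy $d_v$, and this choice recovers the lower bound of [1]. The next lemma describes the large degrees. It is proved in Appendix B.

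**Lemma 1.** *Let $0\le\alpha<4$. With high probability, $d_{\max}=(1+o(1))\Delta/b$. For fixed $0<x<1/b$, the number of agents of degree at least $x\Delta$ is whp $n^{1-bx+o(1)}$.*

For $\alpha>2$, an agent's influence can be obstructed at some distance from the agent. To detect this we use the functions

$$\phi_{v,r}(i)=\min\{1,(2-|i-v|/r)_+\},\qquad r\ge1.$$

The following lemma shows that a large degree and a large energy at every distance compete with each other. It is proved in Appendix C.

**Lemma 2.** *Let $2<\alpha<4$ and $r_*=\Delta^{1/(4-\alpha)}$. With high probability, every agent $v$ satisfies*

$$d_v+\frac{\alpha-2}{\ln\Delta}\int_1^{r_*}\mathcal D(\phi_{v,r})\,\frac{dr}r\le(1+o(1))\Delta .$$

Put $\chi(v)=d_v$ for $\alpha\le2$. For $2<\alpha<4$, let $\chi(v)$ be the minimum of $d_v$ and the energies $\mathcal D(\phi_{v,r})$, $1\le r\le r_*$. Lemmas 1 and 2 show that, whp for all $v$,

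$$\chi(v)\le d_v\le(1+o(1))\Delta-\frac{b-1}{2-b}\,\chi(v).\tag{5}$$

Hence $\chi(v)\le(2-b+o(1))\Delta$. All the supports have polylogarithmic size, so (4) gives

$$T(S)\ge(1-o(1))\frac{2|\mathcal E|}{\sum_{v\in S}\chi(v)}$$

for all $S$ of size $M$. This proves the lower bound in (3).

Once the upper bound is known, the same inequality forces $\chi(v)=(2-b+o(1))\Delta$ for every agent in an optimal placement. Then (5) gives $d_v=(2-b+o(1))\Delta$, and the remaining claims of Theorem 1 follow from Lemma 1.

### C. Upper bound

Let $H$ be a subgraph of $\mathcal G$ containing the grid, with energy $\mathcal D_H$. For a signed measure $\sigma$ of total mass zero, define

$$\|\sigma\|_H=\sup_{f\text{ nonconstant}}\frac{|\sigma(f)|}{\sqrt{\mathcal D_H(f)}},\qquad R_H(v)=\|\delta_v-u\|_H^2 .$$

This norm comes from an inner product, given by the pseudoinverse of the Laplacian, and it decreases when edges are added. In electrical terms, $R_H(v)$ is the power dissipated when a unit current enters at $v$ and leaves uniformly through all agents. We omit the subscript when $H=\mathcal G$.

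Divide the agents into four *classes* $\mathcal V_0,\dots,\mathcal V_3$ according to the parities of their coordinates. Let $H_s$ consist of the grid and the first shortcut of every agent in $\mathcal V_0\cup\dots\cup\mathcal V_s$.

Let $J=\lfloor\log_2L\rfloor$. For $0\le k\le J$, cut both axes after the points $\lfloor iL/2^{J-k}\rfloor$. The resulting rectangles are the *boxes of level $k$*. Their sides lie in $[2^k,2^{k+1}]$, the partitions are nested, and the box of level $J$ is $\mathcal V$. In a box of level at least one, each class has at least one ninth of the agents.

Fix $\gamma\in(0,4-\alpha)$ if $2<\alpha<4$, and put $\gamma=1/2$ if $\alpha\le2$. A box $B$ of level $k$ is *good* if

$$\frac1{|B|}\sum_{i\in B}(f(i)-\bar f)^2\le2^{-\gamma k}\,\mathcal D_{H_0}(f)\quad\text{for all }f.\tag{6}$$

The next two lemmas describe typical parts of the network. They are proved in Appendices D and E.

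**Lemma 3.** *If $2<\alpha<4$, each box of level $k$ is good with probability at least $1-C\exp(-2^{ck})$. If $\alpha\le2$, whp all boxes of level at least $J/2$ are good.*

**Lemma 4.** *If $2<\alpha<4$, then $\mathbb E R_{H_0}(v)\le C$ for every $v$. If $\alpha\le2$, whp the mean of $R_{H_1}$ over every box of level at least $J/2$ is at most $C$.*

To pass from resistance to convergence time, let $f$ vanish on $S$ and put $g=f-\bar f$. For a shortcut from $i$ to $j$ we have $g(i)^2\le2g(j)^2+2(g(i)-g(j))^2$. Summing over edges gives

$$\sum_id_ig(i)^2\le\big(4+3\max_vN_v\big)\sum_ig(i)^2+2\mathcal D(f).$$

With high probability, $\max_vN_v\le\ln n$ and the box $\mathcal V$ is good. Also $|\bar f|\le\|u_S-u\|\sqrt{\mathcal D(f)}$. By the triangle inequality, whp for all nonempty $S\neq\mathcal V$,

$$\sqrt{T(S)}\le\sqrt{2|\mathcal E|}\,\|u_S-u\|+C\sqrt{n^{1-\gamma/2}\ln n}.\tag{7}$$

The upper bound in (3) is therefore a consequence of the following lemma, proved in Appendix F.

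**Lemma 5.** *Let $0\le\alpha<4$. With high probability, some set $S$ of $M$ agents satisfies*

$$\|u_S-u\|^2\le\frac{1+o(1)}{(2-b)M\Delta}.$$

The construction has two rounds. The first finds a positive fraction of agents whose resistance is a small constant. The second finds agents that receive almost $(2-b)\Delta$ long shortcuts from them.

For comparison, (4), (7) and Lemma 4 show that $M$ uniformly random agents give a convergence time of order $n$ in probability, for every $\alpha<4$.

### D. Networks with short shortcuts

Sublinear convergence ends at $\alpha=4$. The proof is in Appendix G.

**Theorem 2.** *If $\alpha=4$, whp $T^*\ge cn$. If $\alpha>4$, whp $T(S)\asymp n\ln n$ for all sets $S$ of $M$ agents.*

## IV. Placement at High-Degree Agents

### A. Small-world graphs

**Theorem 3.** *If $0\le\alpha\le2$, whp $T(S_{\deg})\le CT^*$. If $2<\alpha<4$, whp*

$$\frac{cn}{\Delta^{\kappa}}\le T(S_{\deg})\le\frac{n}{\Delta^{\kappa-o(1)}},\qquad\text{and hence}\qquad \frac{T(S_{\deg})}{T^*}=(\ln n)^{(\alpha-2)^2/4+o(1)}.$$

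The proof is in Appendix H. Informally, for $\alpha>2$ the most likely way to acquire degree $D$ is to attract shortcuts at about $D^{\alpha/2}$ times the usual rate. Most neighbors then lie within distance of order $\sqrt D$, and only about $D^{\alpha/2}r^{2-\alpha}$ lie beyond a larger distance $r$. The ordinary network has conductance about $r^{4-\alpha}$ across that distance. The sum of these two quantities is smallest near $r=D^{\alpha/4}$, where it is of order $D^\kappa$.

**Example 1.** Let $\alpha=3$ and $M=1$. The maximum degree is about $\frac23\Delta$. The best agent has degree about $\frac12\Delta$, ranks $n^{1/4+o(1)}$ by degree, and gives convergence time $(4+o(1))|\mathcal E|/\Delta$. The agent of highest degree is slower by a factor $(\ln n)^{1/4+o(1)}$.

### B. Small-world graphs with power-law degrees

Now let agent $i$ draw $q_i$ shortcuts. The $q_i$ are independent, identically distributed positive integers with $\mathbb P(q_i\ge k)\asymp k^{-\beta}$, for a fixed $\beta>1$. The rest of the model is unchanged.

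**Theorem 4.** *In this model, let $2<\alpha<4$. For every $\epsilon>0$ there is $C$ such that, for large $n$, with probability at least $1-\epsilon$, the degree $d_{\max}$ is within a factor $C$ of $n^{2/(\alpha\beta)}$ and*

$$\frac{n}{C\,d_{\max}^{\kappa}}\le T^*\le T(S_{\deg})\le\frac{Cn}{d_{\max}^{\kappa}}.$$

The proof is in Appendix I. Here the heuristic is correct up to a constant factor. However, the optimum exceeds the lower bound of order $n/d_{\max}$ from [1] by a power of $n$.

## V. Concluding Remarks

In the small-world model with $\alpha<4$, choosing a fixed number of stubborn agents optimally, rather than at random, reduces the convergence time by a factor of order $\ln n/\ln\ln n$. For $\alpha\le2$, the degrees suffice to achieve this order. For $2<\alpha<4$ they do not, because the largest degrees come mostly from nearby neighbors. With power-law numbers of shortcuts, degree becomes a reliable guide again in this range.

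The losses in Theorem 3 are powers of a logarithm, and we make no claim about their size in networks of moderate order. We have not treated budgets that grow with $n$, and at $\alpha=4$ we have not determined the order of $T^*$.

## Appendix A: Standard Tools

**Grid inequalities.** A *block* is a rectangle of agents whose side lengths differ by a factor of at most two. Let $B$ be a block with sides at most $r$, where $r\ge2$, and let $\mathcal D^0_B$ be the energy of its grid edges. The standard spectral gap and resistance estimates for the grid (see [13]) give

$$\sum_{i\in B}(f(i)-f_B)^2\le Cr^2\,\mathcal D_B^0(f),\qquad \max_{i\in B}(f(i)-f_B)^2\le C\ln r\,\mathcal D_B^0(f).\tag{8}$$

In particular, $R_H(v)\le C\ln n$ always.

**Concentration.** We use the Chernoff, Hoeffding and Bennett inequalities. We also use Bernstein's inequality for vectors [14]. If $X_i$ are independent centered vectors in a Euclidean space, with $\|X_i\|\le h$ and $\sum\mathbb E\|X_i\|^2\le s^2$, then

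$$\mathbb P\Big(\big\|\textstyle\sum X_i\big\|\ge x\Big)\le2\exp\Big(-\dfrac{x^2}{2s^2+2hx/3}\Big).$$

If $Y$ is the sum of a function $w(i,j)\ge0$ over all shortcuts, then independence gives

$$\ln\mathbb Ee^Y\le q\sum_{i\ne j}p_{ij}\big(e^{w(i,j)}-1\big).\tag{9}$$

**Negative association.** The indicators that a given shortcut ends at a given agent are negatively associated [15]. Thus increasing functions of disjoint sets of these indicators have nonpositive covariance, and Chernoff's bounds apply to sums of such functions with values in $\{0,1\}$. In particular, suppose that each event $F_v$ is increasing in the shortcuts ending at $v$ and depends on nothing else. If $\sum_v\mathbb P(F_v)\ge\mu$, then by Chebyshev's inequality at least $\mu/2$ of the events occur, with probability at least $1-4/\mu$.

**Marks.** Let $\omega$ be a measure on $\mathcal V$ with $\omega(z)\le1/2$. Suppose a shortcut of $z$ ends at each $y\ne z$ with probability at least $2\omega(y)$. With extra randomness we can give the shortcut a *mark* that equals each $y$ with probability exactly $\omega(y)$ and is otherwise absent. A mark is always either $z$ or the destination of the shortcut. Independent shortcuts receive independent marks.

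**Empirical measures.** Let $\sigma$ be the empirical measure of $K$ independent samples from $\nu$, and let $H$ be fixed. Then $\sum_z\sigma(z)^2\ge1/K$, and

$$\mathbb E\|\sigma-u\|_H^2\le\|\nu-u\|_H^2+\frac{\nu(R_H)}K,\qquad \mathbb E\sum_z\sigma(z)^2\le\frac1K+\max_z\nu(z).\tag{10}$$

If a probability measure $\sigma$ is supported on $v$ and its neighbors in $H$, then Cauchy–Schwarz gives

$$\|\delta_v-\sigma\|_H^2\le\sum_z\sigma(z)^2.\tag{11}$$

## Appendix B: Proof of Lemma 1

The variable $N_v$ is a sum of independent indicators and has bounded mean. Hence

$$\mathbb P(N_v\ge D)\le C^D/D!,\qquad\text{so that}\qquad \mathbb P(N_v\ge2\Delta)\le n^{-2+o(1)}.\tag{12}$$

For $\theta\ge1$, let $\mathbb P_{v,\theta}$ be the law with density $\theta^{N_v}/\mathbb E\theta^{N_v}$. Under this law the agents remain independent, and agent $i$ draws $v$ with probability of order $\min\{1,\theta p_{iv}\}$. By (1),

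$$\mathbb E_{v,\theta}N_v\asymp\theta^{1/b}\qquad\text{for }1\le\theta\le(\ln n)^b.$$

Consequently,

$$0\le\ln\mathbb E\theta^{N_v}=\int_1^\theta\mathbb E_{v,s}N_v\,\frac{ds}s\le C\theta^{1/b}.$$

Given an integer $D\asymp\Delta$, choose $\theta\asymp\Delta^b$ with $\mathbb E_{v,\theta}N_v=D$. If a sum of independent indicators has an integer mean, that mean is a mode [16]. The variance is at most $D$, so Chebyshev's inequality gives $\mathbb P_{v,\theta}(N_v=D)\ge c/\sqrt\Delta$. Uniformly in $v$, and for every event $F$, we obtain

$$\mathbb P(N_v=D)=\exp(-bD\ln\Delta+O(\Delta)),\tag{13}$$

$$\mathbb P(N_v=D-1)\le C\Delta^b\,\mathbb P(N_v=D),\tag{14}$$

$$\mathbb P(F\mid N_v=D)\le C\sqrt\Delta\;\mathbb P_{v,\theta}(F).\tag{15}$$

Here (14) holds because $D$ is a mode, and (15) holds because the two laws agree given $N_v$.

Since $\Delta\ln\Delta\sim\ln n$, (12) and (13) give $\mathbb P(N_v\ge x\Delta)=n^{-bx+o(1)}$ for fixed $0<x<2/b$. Markov's inequality gives the upper bounds in the lemma, and negative association gives the lower bounds. The difference $d_v-N_v$ is bounded and does not affect either. ∎

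## Appendix C: Proof of Lemma 2

Fix $v$ and $\epsilon\in(0,1)$. The grid edges contribute $O(1)$ to $d_v$ and to each $\mathcal D(\phi_{v,r})$. Define

$$h(i,j)=\int_1^{r_*}(\phi_{v,r}(i)-\phi_{v,r}(j))^2\,\frac{dr}r,$$

$$w(i,j)=(1-\epsilon)\big[\mathbf 1_{v\in\{i,j\}}\ln\Delta+(\alpha-2)h(i,j)\big].$$

Let $Y$ be the sum of $w$ over all shortcuts. The expression in the lemma is at most $C+Y/((1-\epsilon)\ln\Delta)$.

We estimate (9). Since $w$ is symmetric and $p_{ij}\le C|i-j|^{-\alpha}$, it suffices to sum over pairs in which $i$ is at least as close to $v$ as $j$. Put $\ell=|i-j|$ and $s=\max\{1,|i-v|\}$. Then $h(i,j)=0$ if $s\ge2r_*$, and in all cases

$$h(i,j)\le\int_{s/2}^\infty\min\Big\{1,\frac{\ell^2}{r^2}\Big\}\frac{dr}r\le\begin{cases}2\ell^2/s^2,&\ell\le s,\\ \ln(2\ell/s)+\frac12,&\ell>s.\end{cases}$$

Write $\zeta=(1-\epsilon)(\alpha-2)$. At most $4\ell$ agents lie at distance $\ell$ from $i$. Thus an agent $i\ne v$ contributes at most

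$$C\sum_{\ell\le s}\ell^{1-\alpha}\frac{\ell^2}{s^2}+C\sum_{\ell>s}\ell^{1-\alpha}\Big(\frac\ell s\Big)^{\zeta}\le Cs^{2-\alpha}.$$

Here we used $\alpha<4$ for the first sum and $\zeta<\alpha-2$ for the second. Summing over agents with $s<2r_*$ gives at most $Cr_*^{4-\alpha}=C\Delta$. The agent $i=v$ contributes at most $C\Delta\sum_\ell\ell^{1-\alpha+\zeta}\le C\Delta$.

Therefore $\mathbb Ee^Y\le e^{C\Delta}=n^{o(1)}$, and

$$\mathbb P\big(Y\ge(1+\epsilon)\ln n\big)\le n^{-1-\epsilon+o(1)}.$$

Take a union bound over $v$. Since $\ln n/\ln\Delta\sim\Delta$ and $\epsilon$ is arbitrary, the lemma follows. ∎

## Appendix D: Proof of Lemma 3

We first compare the means of a function on two blocks.

**Lemma 6.** *Let $B,B'$ be blocks with sides at most $r$, where both sides of $B$ are at least two. Suppose the first shortcuts of the agents $z\in B\cap\mathcal V_0$ are independent, and each ends at every $y\in B'\setminus\{z\}$ with probability at least $p\in(0,1]$. Let $m=p|B||B'|$ and $1\le t\le m$. With probability at least $1-5e^{-ct}$, for all $f$,*

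$$(f_B-f_{B'})^2\le\frac{Ct\ln r}{m}\,\mathcal D'(f),$$

*where $\mathcal D'$ is the energy of the edges of $H_0$ inside $B\cup B'$.*

*Proof.* Assign each $x\in B$ to an agent $z(x)\in B\cap\mathcal V_0$ that differs from it by at most one in each coordinate. Each $z$ is assigned at most nine agents. Using marks, let each $z$ independently produce at most one pair $(x,y)$ with $z(x)=z$ and $y\in B'$. Each such pair has probability $p/18$, and $y$ is either $z$ or the destination of its first shortcut.

Let $K$ be the number of pairs produced, so that $\mathbb EK=m/18$. Summing over these pairs, put

$$\Xi=\sum(\delta_x-u_B),\qquad \Xi'=\sum(\delta_y-u_{B'}).$$

Both have mean zero, and $K(f_B-f_{B'})=\sum(f(x)-f(y))-\Xi(f)+\Xi'(f)$. Each pair is joined through $z(x)$ by a path of at most three edges, and each edge is used by a bounded number of pairs. Hence

$$K|f_B-f_{B'}|\le C\sqrt{K\mathcal D'(f)}+|\Xi(f)|+|\Xi'(f)|.\tag{16}$$

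Measure $\Xi$ and $\Xi'$ in the norms dual to $\sqrt{\mathcal D^0_B}$ and $\sqrt{\mathcal D^0_{B'}}$. By (8), their centered summands have norm at most $C\sqrt{\ln r}$ and total variance at most $Cm\ln r$. By Bernstein's inequality, both norms are at most $\sqrt{tm\ln r}$ except with probability $4e^{-ct}$. Also $K\ge m/36$ except with probability $e^{-cm}$. Substitution in (16) completes the proof. ∎

**The case $2<\alpha<4$.** Choose $\epsilon>0$ so that $\gamma'=4-\alpha-2\epsilon$ exceeds $\gamma$. Let $Q$ be a box of level $j<J$, contained in the box $\hat Q$ of level $j+1$. Call $Q$ *linked* if, for all $f$, the quantity $(f_Q-f_{\hat Q})^2$ is at most $2^{-\gamma'j}$ times the energy of $H_0$ inside $\hat Q$. Lemma 6, with $m\asymp2^{(4-\alpha)j}$ and $t=2^{\epsilon j}$, shows that this fails with probability at most $C\exp(-c2^{\epsilon j})$.

Let $B$ have level $k$, which we may assume is large, and put $j_0=\lceil\epsilon k\rceil$. Consider the boxes of levels $j_0,\dots,J-1$ that contain $B$ or are contained in it. By a union bound, all of them are linked except with probability $C\exp(-2^{ck})$.

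On this event, summing along the boxes containing $B$ gives $(f_B-\bar f)^2\le C2^{-\gamma'k}\mathcal D_{H_0}(f)$. Inside $B$, orthogonality and (8) give

$$\begin{aligned}\sum_{i\in B}(f(i)-f_B)^2&=\sum_{Q\text{ of level }j_0}\ \sum_{i\in Q}(f(i)-f_Q)^2+\sum_{j=j_0}^{k-1}\ \sum_{Q\text{ of level }j}|Q|(f_Q-f_{\hat Q})^2\\&\le C\big(4^{j_0}+2^{(2-\gamma')k}\big)\mathcal D_{H_0}(f)\le C2^{(2-\gamma')k}\,\mathcal D_{H_0}(f).\end{aligned}$$

Since $|B|\ge4^k$ and $\gamma'>\gamma$, these two estimates imply (6).

**The case $\alpha\le2$.** Apply Lemma 6 with $B'=\mathcal V$, $p=c/(n\ln n)$ and $t=\ln^2n$. With high probability, every box $Q$ of level $j\ge J/5$ satisfies

$$(f_Q-\bar f)^2\le C4^{-j}\ln^4n\;\mathcal D_{H_0}(f).$$

Split a box of level $k\ge J/2$ into boxes of level $j=\lfloor k/2\rfloor$ and apply (8) to each. The left side of (6) is then at most $C(4^{j-k}+4^{-j}\ln^4n)\mathcal D_{H_0}(f)$. For large $n$ this is at most $2^{-k/2}\mathcal D_{H_0}(f)$. ∎

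## Appendix E: Proof of Lemma 4

Let $B_k(v)$ be the box of level $k$ containing $v$. If it is good, then $R_{H_0}(v)\le|B_k(v)|\le4^{k+1}$. For $2<\alpha<4$, the claim follows by summing the failure probabilities in Lemma 3 and using $R_{H_0}(v)\le C\ln n$.

For the other case, and for later use, associate with a set $I$ of positive levels the distributions

$$\nu_v=\frac1{|I|}\sum_{k\in I}u_{B_k(v)}.$$

They satisfy $\nu_v(z)=\nu_z(v)$. By (1),

$$p_{zv}\ge a\,\nu_v(z)\qquad\text{for }z\ne v\tag{17}$$

with the following choices, in which $a\le1$:

| Range | Levels $I$ | Value of $a$ |
|---|---|---|
| $\alpha<2$ | $\{J\}$ | $c$ |
| $\alpha=2$ | $\{k:J/2\le k\le J\}$ | $c$ |
| $2<\alpha<4$ | any single level $k\ge1$ | $c\,2^{(2-\alpha)k}$ |

For $\alpha=2$, this follows from $\nu_v(z)\le C/(|I|\,|z-v|^2)$.

Now let $\alpha\le2$. Call a box *large* if its level is at least $J/2$, and condition on an $H_0$ for which all large boxes are good. Let $j_1=\lceil2\log_2\ln n\rceil$, and let $j_0\ge5$ be a constant chosen below.

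For every box $Q$ of level $j\in[j_0,j_1]$, reserve a set $F_Q$ of $2^j$ agents of $Q\cap\mathcal V_1$. These sets can be made disjoint by choosing them in increasing order of level. Indeed, the levels up to $j$ require at most $\sum_{i\ge j_0}2^{-i}|Q|<|Q|/9$ agents of $Q$.

Reveal the first shortcuts of the reserved agents level by level, from $j_1$ down to $j_0$. Let $H$ be the graph just before level $j$ is revealed. We show by induction that the mean of $R_H$ over every large box is at most $2^j$. For $j=j_1$ this follows from (8).

For $x$ in a box $Q$ of level $j$, let $R'(x)$ be its resistance after adding to $H$ only the first shortcuts of $F_Q$. We have $\nu_z=\nu_x$ for $z\in Q$, so by (17) these shortcuts can be marked with measure $(a/2)\nu_x$. Except with probability $\exp(-c2^j)$, there are $K\ge a2^j/4$ marks.

Given which shortcuts are marked, the marks are independent samples from $\nu_x$. Let $\sigma$ be their empirical measure. Each mark is equal or adjacent to a point of $Q$, so (8) bounds the norm of $\delta_x-\sigma$ in the enlarged graph by $C\sqrt j$. Goodness gives $\|\nu_x-u\|_H\le1$, and the induction hypothesis gives $\nu_x(R_H)\le2^j$. By (10),

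$$\mathbb E[R'(x)\mid H]\le Cj+\exp(-c2^j)R_H(x).$$

Thus the mean of $R'$ over a large box $B$ has conditional expectation at most $C_1j$, where $C_1$ does not depend on $j_0$. This mean is a sum of independent terms, one for each $Q\subseteq B$, lying in $[0,C|Q|\ln n/|B|]$. Since $|B|\ge\sqrt n/2$, Hoeffding's inequality bounds it by $C_1j+1$ except with probability $\exp(-n^{1/3})$.

Choose $j_0$ so that $C_1j+1\le2^{j-1}$ for all $j\ge j_0$. Adding the other shortcuts of level $j$ only lowers resistances. A union bound over large boxes and levels completes the induction, and the final means are at most $2^{j_0}$. ∎

## Appendix F: Proof of Lemma 5

We describe one round of the construction and then apply it twice.

**One round.** Condition on $H=H_{s-1}$, where $s\in\{2,3\}$. Suppose that $A\subseteq\mathcal V_s$ has at least $2\delta n$ agents and that $R_H\le\rho$ on $A$. Take $I$ and $a$ as in (17), and put $\eta=2^{-\gamma\min I}/\delta$. Suppose also that at most $\delta n/18$ agents lie in a box with level in $I$ that is not good.

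By symmetry, $\sum_v\nu_v(A)=|A|$. Hence at least $\delta n$ agents satisfy $\nu_v(A)\ge\delta$, and they form a union of boxes. Any prescribed class other than $\mathcal V_s$ therefore contains a set $W$ of at least $\delta n/18$ such agents whose boxes $B_k(v)$, $k\in I$, are all good.

Call $v\in W$ a *$K$-star* if the agents of $A$ whose first shortcut ends at $v$ support a probability measure $\sigma_v$ with

$$\sum_z\sigma_v(z)^2\le\frac1K+3\eta,\qquad \|\sigma_v-u\|_H^2\le3\Big(\frac\rho K+\eta\Big).\tag{18}$$

By (17), the set of these agents stochastically dominates the support of a Poisson process on $A$ with intensity $a\nu_v$. That process has exactly $K$ points with probability at least $(a\delta)^K/(3K!)$. Given this, its points are independent samples from $\nu=\nu_v(\,\cdot\mid A)$.

Goodness and Jensen's inequality give $\|\nu-u\|_H^2\le\eta$. Since $\gamma<2$, also $\max_z\nu(z)\le\eta$. Let $\sigma$ be the empirical measure of the points, and apply Markov's inequality and (10) to the nonnegative variables $\sum_z\sigma(z)^2-1/K$ and $\|\sigma-u\|_H^2$. It follows that $\sigma$ satisfies (18) with probability at least $1/3$.

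Being a $K$-star is increasing in the shortcuts ending at $v$. By negative association, with probability at least $1-4/\mu$ there are at least $\mu/2$ stars, where

$$\mu=\frac{\delta n}{18}\cdot\frac{(a\delta)^K}{9K!}.\tag{19}$$

**First application.** Fix $\epsilon\in(0,1)$. By Lemma 4 and Markov's inequality, there is a constant $\rho\ge1$ for which

$$A=\{z\in\mathcal V_2:R_{H_1}(z)\le\rho\}$$

has at least $n/10$ agents with probability at least $1-\epsilon-o(1)$. Take $s=2$, $\delta=1/20$, $K=\lceil\rho/\epsilon\rceil$ and $W\subseteq\mathcal V_3$.

For $\alpha>2$, take a single constant level so large that $\eta\le\epsilon$ and the condition on good boxes holds with probability at least $1-\epsilon$. This is possible by Lemma 3 and Markov's inequality. For $\alpha\le2$, both requirements hold whp.

By (19), we obtain whp a set $A'\subseteq\mathcal V_3$ of at least $2\delta'n$ stars, for a constant $\delta'>0$. By (11) and (18), each $v\in A'$ has

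$$R_{H_2}(v)\le(\sqrt{4\epsilon}+\sqrt{6\epsilon})^2\le20\epsilon.$$

**Second application.** Use $s=3$, the set $A'$, the constants $\delta'$ and $\rho=20\epsilon$, and $W\subseteq\mathcal V_0$. For $\alpha>2$, take the least level $k$ with $2^{\gamma k}\ge\Delta\ln\Delta$, and put $\xi=(\alpha-2)/\gamma$. For $\alpha\le2$, put $\xi=0$. In both cases $a=\Delta^{-\xi+o(1)}$, $\eta=o(1/\Delta)$, and the condition on good boxes holds whp.

Take $K=\lfloor(1-\epsilon)\Delta/(1+\xi)\rfloor$. Then (19) gives

$$\mu=n\exp\big(-(1+\xi+o(1))K\ln\Delta\big)=n^{\epsilon+o(1)}.$$

So whp there is a set $S$ of $M$ stars. Different stars use different edges. Cauchy–Schwarz as in (11), followed by the triangle inequality, gives

$$\|u_S-u\|\le\sqrt{\frac{1/K+3\eta}M}+\sqrt{3\Big(\frac{20\epsilon}K+\eta\Big)}=\frac{1+\sqrt{60M\epsilon}+o(1)}{\sqrt{MK}}.$$

The total failure probability is at most $2\epsilon+o(1)$. Finally let $\epsilon\downarrow0$ and, for $\alpha>2$, let $\gamma\uparrow4-\alpha$. Then $1/(1+\xi)\to2-b$, which proves the lemma. ∎

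## Appendix G: Proof of Theorem 2

Let $r_1=\sqrt n/\ln n$. For $\alpha=4$, put $r_0=1$. For $\alpha>4$, put $r_0=n^\zeta$ with $1/(\alpha-2)<\zeta<1/2$. In the latter case, whp no shortcut is longer than $r_0$, because $nr_0^{2-\alpha}\to0$. Define

$$\psi_v(i)=\Big(\ln\frac{r_1}{\max\{r_0,|i-v|\}}\Big)_+ .$$

We apply (4) with $f_v=\psi_v/\psi_v(v)$. Its support has size $o(n)$, and $\psi_v(v)\asymp\ln n$.

Consider a pair at distance $\ell$. Let $i$ be its endpoint closer to $v$, and put $s=\max\{r_0,|i-v|\}$. The increment of $\psi_v$ is at most $\ln(1+\ell/s)$, and it vanishes if $s\ge r_1$. The grid edges therefore contribute $O(\ln n)$ to $\mathcal D(\psi_v)$.

For $\alpha>4$, each shortcut of length at most $r_0$ contributes at most one. Their total expected contribution is at most $C\sum_is^{-2}\sum_\ell\ell^{3-\alpha}\le C\ln n$. By Chernoff's bound, whp $\mathcal D(\psi_v)\le C\ln n$ for all $v$. Hence $T(S)\ge cn\ln n$ for all $S$ of size $M$. The matching upper bound follows from (2) and the second inequality in (8).

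For $\alpha=4$, let $w$ be the squared increment of $\psi_v$ divided by $\ln n$. Increments are at most $\ln n$, so $w\le\ln(1+\ell/s)$. Using $e^w-1\le we^w$ in (9), we get

$$\ln\mathbb Ee^Y\le\frac C{\ln n}\sum_i\sum_\ell\ell^{-3}\Big(1+\frac\ell s\Big)\ln^2\Big(1+\frac\ell s\Big)\le\frac C{\ln n}\sum_i\frac{\ln(2s)}{s^2}\le C\ln n.$$

Thus whp $Y\le(C+2)\ln n$ for all $v$. It follows that $\mathcal D(f_v)=O(1)$ for all $v$, and (4) gives $T^*\ge cn$. ∎

## Appendix H: Proof of Theorem 3

We first transfer estimates from the laws $\mathbb P_{v,\theta}$ of Appendix B to the agents of highest degree.

**Lemma 7.** *Let $\alpha<4$. Suppose the events $F_v$ satisfy $\mathbb P_{v,\theta}(F_v)\le\exp(-\Delta^c)$, uniformly over $v$ and over the values $\theta\asymp\Delta^b$ for which $\mathbb E_{v,\theta}N_v\in[\Delta/3,2\Delta]$. Then whp $F_v$ occurs for no $v\in S_{\deg}$, however ties are broken.*

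*Proof.* Let $D_0$ be the largest integer with $\sum_v\mathbb P(N_v\ge D_0)\ge\Delta$. By Appendix B, $D_0\sim\Delta/b$. By negative association, whp at least $M$ agents have $N_v\ge D_0$. Every agent of $S_{\deg}$ then has $N_v\ge D_1$, where $D_1=D_0-q-4$.

The maximality of $D_0$ and $q+5$ applications of (14) give $\sum_v\mathbb P(N_v\ge D_1)\le\Delta^C$. By (12) and (15),

$$\sum_v\mathbb P(F_v,\ N_v\ge D_1)\le C\Delta^{C+1/2}\exp(-\Delta^c)+n^{-1+o(1)}\to0.\qquad∎$$

**The case $\alpha\le2$.** Let $\Omega$ be the event that the conclusions of Lemmas 3 and 4 hold. It has probability $1-o(1)$ and depends only on the draws of $\mathcal V_0\cup\mathcal V_1$. Work under $\mathbb P_{v,\theta}$, conditioned on such draws in $\Omega$.

For a large constant $\rho$, the set $A=\{z\in\mathcal V_2:R_{H_1}(z)\le\rho\}$ satisfies $\nu_v(A)\ge1/18$. By (17), we can select each $z\in A$ independently with probability $c\Delta\nu_v(z)$, in such a way that every selected agent other than $v$ has drawn $v$. The number $K$ selected is at least $c'\Delta$, for a constant $c'>0$, except with probability $e^{-c'\Delta}$.

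Let $g(z,z')$ be the inner product of $\delta_z-u$ and $\delta_{z'}-u$ associated with $H_1$. For $z\in A$, the function $g(z,\cdot)$ has mean zero and $H_1$-energy $R_{H_1}(z)\le\rho$. Goodness gives

$$\sum_{z'}\nu_v(z')g(z,z')^2\le\rho\,2^{-J/4}.$$

Hence the sum of $|g(z,z')|$ over distinct selected agents has expectation at most $C\Delta^22^{-J/8}$. It is at most one except with probability $n^{-c}$.

The uniform measure $\sigma$ on the selected agents then satisfies $\|\sigma-u\|^2\le(K\rho+1)/K^2$. Together with (11), this gives $R(v)\le C/\Delta$. Apply Lemma 7 to $F_v=\Omega\cap\{R(v)>C/\Delta\}$. By (7), whp $T(S_{\deg})\le Cn/\Delta$, and Theorem 1 completes this case.

**Lower bound for $2<\alpha<4$.** For all $r\ge1$,

$$\sum_jp_{ij}(\phi_{v,r}(i)-\phi_{v,r}(j))^2\le Cr^{2-\alpha}\Big(1+\frac{|i-v|}r\Big)^{-\alpha}.\tag{20}$$

For $|i-v|\le4r$, this follows by bounding the squared increment by $\min\{1,|i-j|^2/r^2\}$. For other $i$, only the $O(r^2)$ agents in the support of $\phi_{v,r}$ contribute. The sum of (20) over $i$ is at most $Cr^{4-\alpha}$.

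Take $r=2^k\asymp\Delta^{\alpha/4}$, so that $\theta\asymp r^2$ and $r^{4-\alpha}\asymp\Delta^\kappa$. By negative association, passing to $\mathbb P_{v,\theta}$ does not increase the probability that $i$ draws an agent $j\ne v$. A shortcut ending at $v$ contributes to $\mathcal D(\phi_{v,r})$ only if its source is farther than $r$ from $v$. The expected number of such sources is at most $C\theta r^{2-\alpha}\le Cr^{4-\alpha}$.

Thus $\mathbb E_{v,\theta}\mathcal D(\phi_{v,r})\le C\Delta^\kappa$. More precisely, this energy is bounded by a constant plus a sum of independent terms in $[0,q]$, one for each agent, with total mean at most $C\Delta^\kappa$. By Chernoff's bound and Lemma 7, whp $\mathcal D(\phi_{v,r})\le C\Delta^\kappa$ for all $v\in S_{\deg}$. Now apply (4).

**Upper bound for $2<\alpha<4$.** Keep the same $r=2^k$. By symmetry, assume that both coordinates of $v$ are at most $(L+1)/2$. The squares

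$$Q_j=v+\{2^j,\dots,2^{j+1}-1\}^2,\qquad k\le j\le J-2,$$

lie in $\mathcal V$. Every agent $z$ in them has $\theta p_{zv}\le C$. Under $\mathbb P_{v,\theta}$, its first shortcut therefore ends at each $y\ne z$ with probability at least $cp_{zy}$, and at $v$ with probability at least $c\theta p_{zv}$.

Apply Lemma 6 to the pairs $(Q_k,\{v\})$, $(Q_j,Q_{j+1})$ for $k\le j<J-2$, and $(Q_{J-2},\mathcal V)$. When the first block is $Q_j$, we can take $m\asymp2^{(4-\alpha)j}$ and $t=2^{\epsilon j}$, for any small fixed $\epsilon>0$. The triangle inequality gives

$$R(v)\le Cr^{-(4-\alpha-2\epsilon)}$$

except with probability $\exp(-\Delta^c)$. Since $\epsilon$ is arbitrary, Lemma 7 and (7) complete the proof. ∎

## Appendix I: Proof of Theorem 4

Choose $r=2^k$ with $r^2\asymp n^{1/\beta}$. Constants may depend on $\epsilon$. With probability at least $1-\epsilon/3$, we have $cr^2\le\max_iq_i\le C_0r^2$.

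Since $\mathbb Eq_i<\infty$, whp $|\mathcal E|\asymp n$, and (12) remains valid. The first shortcuts are independent of $(q_i)$ and have the same law as before. Hence Lemmas 3 and 4 and inequality (7) continue to hold.

**Degrees.** Given $q_v\le n$, the expected number of distinct destinations of $v$ is of order

$$\sum_j\min\{1,q_vp_{vj}\}\asymp q_v^{2/\alpha}.$$

By negative association, Chernoff's bounds and (12), whp every $v$ satisfies

$$cq_v^{2/\alpha}-C\ln n\le d_v\le Cq_v^{2/\alpha}+C\ln n.$$

So $d_{\max}\asymp r^{4/\alpha}$ and $d_{\max}^\kappa\asymp r^{4-\alpha}$. Moreover, every agent of maximum degree has $q_v\ge c_0r^2$, for a constant $c_0>0$.

**Lower bound.** Fix $1<\beta'<\min\{\beta,2\}$. The sum of $\min\{q_i,C_0r^2\}/r^2$ over a box of level $k$ has bounded terms, bounded mean, and variance at most $Cr^{2(1-\beta')}\le n^{-c}$. By Bennett's inequality, it exceeds a sufficiently large constant with probability at most $n^{-2}$. We may therefore assume that $\sum_{i\in B}q_i\le Cr^2$ for every box $B$ of level $k$.

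Condition on such a sequence $(q_i)$. Multiply (20) by $q_i$ and sum box by box. Since $\alpha>2$, the total expected contribution of the shortcuts to $\mathcal D(\phi_{v,r})$ is at most $Cr^{4-\alpha}$, even when repeated edges are counted separately. The contributions are independent and at most one. By Chernoff's bound, whp $\mathcal D(\phi_{v,r})\le Cr^{4-\alpha}$ for all $v$. Since $r^2=o(n)$, (4) gives $T^*\ge cn\,r^{\alpha-4}$.

**Upper bound.** Let $Q$ be a box of level $j\in[k,J)$. Repeat the construction in the proof of Lemma 6 for $(Q,\hat Q)$, using the class $\mathcal V_1$ in place of $\mathcal V_0$, with $m\asymp2^{(4-\alpha)j}$. The resulting measures $\Xi,\Xi'$ are independent of $H_0$. Each has mean zero and is a sum of independent terms, so Lemma 4 gives

$$\mathbb E\|\Xi\|_{H_0}^2+\mathbb E\|\Xi'\|_{H_0}^2\le Cm.$$

Use (16) when $K\ge m/36$, and use (8) on the remaining event, whose probability is at most $e^{-cm}$. This yields $\mathbb E\|u_Q-u_{\hat Q}\|_{H_1}^2\le C2^{(\alpha-4)j}$. Summing over levels by Minkowski's inequality, we obtain for every box $B$ of level $k$

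$$\mathbb E\|u_B-u\|_{H_1}^2\le Cr^{\alpha-4}.$$

Now condition on $(q_i)$, let $q_v\ge c_0r^2$, and take $B=B_k(v)$. Mark all shortcuts of $v$ except the first with measure $cr^{2-\alpha}u_B$. The marks are independent of $H_1$, and there are at least $c'r^{4-\alpha}$ of them except with probability $\exp(-n^{c'})$, for a constant $c'>0$. Apply (10) and (11) to their empirical measure, using Lemma 4 and the last display. On the exceptional event use (8). The result is

$$\mathbb E[R(v)\mid(q_i)]\le C(r^{\alpha-4}+|B|^{-1})\le Cr^{\alpha-4}.$$

The expected number of agents with $q_v\ge c_0r^2$ is bounded. By Markov's inequality, with probability at least $1-\epsilon/3$ all of them have $R(v)\le Cr^{\alpha-4}$. They include every agent of maximum degree.

Finally, use (7) with $\gamma\in((4-\alpha)/\beta,\,4-\alpha)$, so that $n^{1-\gamma/2}\ln n=o(nr^{\alpha-4})$. It gives $T(S_{\deg})\le Cn\,r^{\alpha-4}$. ∎
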